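# How Long Can Abstention Delay Centralization? The Lifetime of Performance-First Blockchain Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

When token value depends on decentralization, large holders have a reason to abstain. Ferraioli, Penna, Schneider and Ventre showed that a policy which always rewards the most capable participant nevertheless ends at minimum decentralization. We determine how long this takes.

We measure decentralization by the $\tau$-index, for fixed $\tau$, and set $\lambda=1/(1-\tau)$. The $n$ players are myopic, start with stakes between $s$ and $2s$, and value one step of the index above one reward. Under the stage equilibrium constructed by Ferraioli et al., the index reaches its minimum after $\Theta(s\,n^{1+\log_2\lambda})$ rounds. No sequence of pure stage equilibria gets there faster by more than a constant factor. For integer $\lambda$, equal integer stakes and a fixed tie-breaking rule, we give the round of failure and the stake profile at that round in closed form. For the Nakamoto index, that round is asymptotically between $\frac49sn^2$ and $\frac12sn^2$, and the stakes follow an inverse-square law.

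The stage equilibrium is not unique, and the choice matters exponentially. If players declare their participation one at a time, the same policy lasts $\Theta(s\lambda^n)$ rounds, which is optimal over all behaviors. Stability against coalitions guarantees an exponential lifetime only if the coalitions have size $\Omega(n)$.

## 1 Introduction

Paying the most capable participant is good for performance, but it concentrates stake. If concentration lowers the value of the token, the holders who cause it bear part of the loss, and they may prefer to sit out. Ferraioli et al. [7] model this as a repeated participation game. They prove that self-restraint is not enough: with myopic players, the best-type policy $\mu^*$ eventually reaches minimum decentralization [7, Theorem 5].

Their argument considers the players who win infinitely often, and it gives no bound on when failure occurs. A designer needs such a bound. A policy that fails when the token supply has doubled is a liability, whereas one that fails after the supply has grown a millionfold may be harmless. We therefore ask how many rounds abstention buys, and what the stake distribution looks like when they run out.

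We call the first round of minimum decentralization the *lifetime*. Take the Nakamoto index and $n$ players with about $s$ tokens each. Without abstention, the lifetime is of order $sn$. We show that it is of order $sn^2$ under the equilibrium of [7], and of order $s2^n$ under another equilibrium of the same game.

*Our contributions.* We fix $\tau\in(0,1)$ and write $\lambda=1/(1-\tau)$ and $a=\log_2\lambda$. All results concern the deterministic policy $\mu^*$, pure strategies, and myopic players who value one step of the index above one reward. Unless stated otherwise, initial stakes lie in $[s,2s]$.

**The worst-case lifetime is polynomial.** The equilibrium of [7], which we call the *cascade*, fails within $O(s\,n^{1+a})$ rounds (Theorem 1). Every sequence of stage equilibria lasts $\Omega(s\,n^{1+a})$ rounds, including sequences in which the abstainers are not the largest holders (Theorem 2).

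**The cascade is exactly solvable.** For integer $\lambda$, equal integer stakes and a fixed tie-breaking rule, we compute the whole stake profile at the moment when the index of the population first falls to any given level (Theorem 3). This yields the lifetime to the round. At failure, the $i$-th largest stake is of order $s(n/i)^{1+a}$ (Theorem 4).

**Coordination makes the lifetime exponential.** With sequential declarations the lifetime is $\Theta(s\lambda^n)$, and no behavior does better in order (Theorem 5). If instead groups of at most $h$ players can deviate jointly, the worst-case lifetime is polynomial in $n$ for fixed $h$. It is exponential exactly when $h=\Omega(n)$ (Theorem 6).

Thus the way in which participation decisions are collected can change the useful life of a reward rule by an exponential factor.

## 2 Related Work

*Participation games.* Chaidos, Kiayias and Markakis [5] introduce blockchain participation games, and Zhang [13] studies a variant with upfront commitment. Azouvi and Hicks [3] consider players who care about decentralization. The closest work is [7], from which we take the model, the policy $\mu^*$ and the construction of a stage equilibrium as a suffix of the stake order. The failure theorem there covers more general decentralization measures than ours, but it is qualitative.

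*Speed of concentration.* Fanti et al. [6], Roşu and Saleh [11] and Tang [12] analyze stake-proportional rewards, and Kwon et al. [8] study obstacles to full decentralization. Bahrani, Garimidi and Roughgarden [4] bound the time to centralization when block producers have different reward multipliers. Penna and Schneider [10] study a different lifetime, that of a reserve which funds security. In these models, stake dynamics are not driven by holders who abstain to raise a decentralization index. We know of no earlier bound on the time to failure under that feedback.

*Coordination.* Strong equilibria are due to Aumann [2]. Andelman, Feldman and Mansour [1] study their quality as a function of coalition size. The idea that sequential moves can remove bad equilibria is developed by Paes Leme, Syrgkanis and Tardos [9]. Our Proposition 1 is the standard backward-induction argument for a common objective. Our contribution there is to determine its effect on the stake dynamics.

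## 3 Model and Preliminaries

There are $n\ge2$ players with distinct types, numbered from the best type to the worst. Player $i$ holds $\sigma_i^{(t)}\ge1$ tokens at the start of round $t\ge1$. We omit $t$ when it is clear, and write $\sigma(P)=\sum_{i\in P}\sigma_i$. In each round a set $P$ participates, and the policy $\mu^*$ gives one new token to the *winner* $\min P$.

*Decentralization.* The $\tau$-decentralization index $d(P)$ is the least number of members of $P$ who together hold more than $\tau\sigma(P)$. We set $d(\emptyset)=1$. The Nakamoto index is the case $\tau=1/2$, where $\lambda=2$ and $a=1$. If a nonempty set $P$ has stakes $p_1\ge p_2\ge\cdots$, padded with zeros, then for every $k\ge0$,
$$d(P)>k\iff \sigma(P)\le\lambda\sum_{j>k}p_j. \tag{1}$$

*Utilities.* As in [7], the myopic utility of player $i$ is $(\sigma_i+\mathbf 1[i\text{ wins}])\,v(d(P))$, where $v>0$ is the token value.

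**Assumption 1.** For every player $i$ and every $1\le d<n$, we have $(\sigma_i^{(1)}+1)\,v(d)<\sigma_i^{(1)}\,v(d+1)$.

This is a uniform version of the alignment condition [7, Assumption 4] for strictly increasing $v$. It holds for $v(d)=d$ if all stakes are at least $n$, and it always holds for $v(d)=3^d$. Since stakes never decrease, every player strictly prefers a higher index in every round, whoever wins.

Ties are broken in favor of participation. So $P$ is an *equilibrium* if no participant gains by leaving and every abstainer strictly loses by joining. By Assumption 1, this means
$$d(P\setminus\{i\})\le d(P)\ \text{ for all } i\in P,\qquad d(P\cup\{j\})<d(P)\ \text{ for all } j\notin P. \tag{2}$$
In particular, everyone participates in an equilibrium of index 1. An equilibrium is *$h$-strong* if no group of at most $h$ players can all strictly gain by switching their actions.

**Definition 1 (Lifetime).** A *path* is a sequence of nonempty participation sets $P^{(1)},P^{(2)},\dots$, together with the resulting stakes. It is an *equilibrium path* if every $P^{(t)}$ is an equilibrium. Its *lifetime* is $T=\min\{t: d(P^{(t)})=1\}$.

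We use two orders on the players. In the order by type, let $R_i=\sigma_i+\dots+\sigma_n$. In each round we also *rank* the players by non-increasing stake. Let $P^{\ge i}$ be the set of players of rank $i$ or later, and put $S_i=\sigma(P^{\ge i})$ and $d_i=d(P^{\ge i})$. We set $S_i=R_i=0$ for $i>n$. Note that $S_i\le R_i$, and that $d_1$ is the index of the whole population.

The total supply $S=S_1$ satisfies $S^{(t)}=S^{(1)}+t-1$, so bounds on $S^{(T)}$ are bounds on $T$. The start is *$s$-balanced*, for $s\ge1$, if all initial stakes lie in $[s,2s]$. Asymptotic notation refers to $n\to\infty$, with constants that depend only on $\tau$. Full proofs are in Appendix A.

## 4 On the Equilibria of a Single Round

Starting from full participation, let the largest participant leave as long as this raises the index. The following definition covers this process and its analogue for groups.

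**Definition 2 (Cascade).** For $h\ge1$, let $c$ be the first rank such that $d_c\ge d_j$ for all $c<j\le\min\{c+h,n\}$. The *$h$-cascade* is the set $P^{\ge c}$, and $c$ is its *cutoff*. The *cascade* is the 1-cascade. A *cascade path* plays it in every round, with equal stakes ranked arbitrarily.

The cutoff of the cascade satisfies
$$d_1<d_2<\dots<d_c,\qquad\text{and}\qquad d_{c+1}\le d_c\ \text{ if }c<n. \tag{3}$$

**Lemma 1.** *The $h$-cascade is an $h$-strong equilibrium, and $d_c\ge c/h$. The $(n-1)$-cascade maximizes $d$ over all sets of players.*

**Remark 1.** The cascade is the equilibrium constructed in the proof of [7, Lemma 2]. That construction stops at the first rank for which participation is not harmful or no "recovery winner" exists. Under Assumption 1, participation in $P^{\ge i}$ is harmful for rank $i$ exactly when $d_i<d_{i+1}$. The next non-harmful rank then has a larger index, and is a recovery winner. So the construction stops at the cutoff in (3).

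Lemma 2 of [7] also states that this equilibrium is unique. With respect to unilateral deviations it need not be, even at a profile reached from equal stakes.

**Example 1.** Take the Nakamoto index, $v(d)=3^d$ and four players. From unit stakes, the cascade path is
$$(1,1,1,1),\ (2,1,1,1),\ (3,1,1,1),\ (4,1,1,1),\ (4,2,1,1),\ (5,2,1,1),\ (5,3,1,1),\ (6,3,1,1).$$
At the last profile, $(d_1,d_2,d_3,d_4)=(1,1,2,1)$. The cascade is full participation, so $T=8$. The set $\{3,4\}$ also satisfies (2), and it has index 2. Players 1 and 2 gain if both leave, but neither gains by leaving alone.

We therefore need properties that hold in all equilibria.

**Lemma 2.** *Let $P$ be an equilibrium of index $d\ge2$, with stakes $p_1\ge p_2\ge\cdots$, and let $y=p_d$. Then:*

*(a) $p_1<\lambda(p_d+p_{d+1})\le2\lambda y$;*

*(b) every abstainer holds more than $\lambda y$;*

*(c) the players who hold less than $y$ have total stake less than $\sigma(P)/\lambda$.*

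## 5 Uncoordinated Participation

### 5.1 The Order of the Lifetime

The upper bound does not require a balanced start.

**Theorem 1.** *If all initial stakes are at most $m$, then on every cascade path the index equals 1 in every round $t\ge(\lambda+2)\,m\,n^{1+a}/\tau+1$.*

*Proof idea.* By (3), the first $i-1$ ranks abstain only if $d_i\ge i$, that is, only if $S_i\le\lambda S_{2i-1}$. Tail sums can therefore gain about a factor $\lambda$ each time the rank is halved. The rank can be halved only $\log_2n$ times.

Other equilibria might seem to offer faster routes to concentration. They do not, at any stage of the decline.

**Theorem 2.** *There is $\kappa=\kappa(\tau)>0$ such that, on every equilibrium path from an $s$-balanced start and for every $t\le T$,*
$$S^{(t)}\ \ge\ \kappa\,s\,n\,\big(n/d_1^{(t)}\big)^{a}.$$
*In particular, $S^{(T)}\ge\kappa\,s\,n^{1+a}$.*

*Proof idea.* We trace a large stake backwards in time. When it was earned, Lemma 2 supplies a player of worse type whose stake was smaller by a factor of at most $2\lambda$. The total stake behind that player was smaller by a factor of about $\lambda$ or more. Hence our bound on the number of players passed at each step only doubles. Passing half of the population takes $\log_2(n/d_1)-O(1)$ steps, and each step contributes a factor $\lambda$ to the supply.

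**Corollary 1.** *From an $s$-balanced start, every cascade path has lifetime $\Theta(s\,n^{1+a})$. This is also the order of the shortest lifetime of any equilibrium path.*

The exponent is $2$ for $\tau=1/2$ and $\log_23\approx1.58$ for $\tau=1/3$.

### 5.2 Exact Dynamics from Equal Stakes

In this subsection, $\lambda$ is an integer, as it is for $\tau=1/2$ and $\tau=2/3$. All players start with the same integer stake $s$. Among equal stakes, worse types are ranked first, so that they are the first to abstain. We call the resulting cascade path the *symmetric path*.

Let $A(x)=\lambda x+1$, and let $A^k$ be its $k$-th iterate.

**Theorem 3.** *Fix an integer $D\ge1$. In the first round of the symmetric path in which $d_1\le D$,*
$$S_i=\max_{k\ge0}\,A^k\Big(s\big(n+D-2^k(i+D-1)\big)\Big)\qquad\text{for all }1\le i\le n.$$

*Proof idea.* The halving argument shows that the right-hand side is an upper bound. We invert this bound to obtain a convex function $r$, which converts tail sums into fractional ranks. The winner does not gain by leaving, and this implies that no stake ever spans more than one unit of $r$. The index therefore cannot fall to $D$ until every tail sum has reached its bound.

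For $i=1$ and $D\le n$, the formula is $O(sn(n/D)^a)$. So, for integer $\lambda$, Theorem 2 is tight at every level of the index. Applying Theorem 3 to players $2,\dots,n$ gives the lifetime.

**Theorem 4.** *Let $n\ge3$ and $G(j)=\max_{k\ge0}A^k\big(s(n-2^kj)\big)$. On the symmetric path,*
$$T=A(G(1))-sn+1,\qquad S_i^{(T)}=G(i-1)\quad(2\le i\le n),$$
*and $\sigma_i^{(T)}=\Theta\big(s(n/i)^{1+a}\big)$ uniformly in $1\le i\le n$. For the Nakamoto index,*
$$T=\max_{k\ge0}\,2^{k+1}\big(s(n-2^k)+1\big)-sn.$$

For $n=3$ and $s=1$, this gives $T=5$, the round of failure in [7, Example 1]. For $n=4$ and $s=1$, it gives $T=8$, as in Example 1.

**Remark 2.** For the Nakamoto index, $T/(sn^2)=\max_k2\theta_k(1-\theta_k)+O(1/n)$, where $\theta_k=2^k/n$. The maximum is attained at some $\theta_k\in[1/3,2/3]$. So the ratio has no limit: it oscillates between $4/9$ and $1/2$ each time $n$ doubles.

The power law in Theorem 4 does not come from a skewed start or from skewed abilities. The initial stakes are equal, and the policy uses only the order of the types.

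## 6 Coordinated Participation

### 6.1 Sequential Declarations

In Example 1, the system fails although every player prefers another equilibrium. Suppose that, within each round, the players instead make public and binding declarations one at a time, in any fixed order. The policy and the myopic utilities are unchanged.

**Proposition 1.** *Every pure subgame-perfect equilibrium of such a round yields a participation set of maximum index.*

Call a path *maximal* if each of its participation sets has maximum index. By Lemma 1, some equilibrium path of the simultaneous game is also maximal.

**Theorem 5.** *Suppose that the start is $s$-balanced.*

*(a) Every path, in equilibrium or not, has $S^{(T)}\le2s\lambda^n/(\lambda-1)$.*

*(b) Every maximal path has $S^{(T)}\ge s\lambda^{n-1}$, and hence $T=\Theta(s\lambda^n)$. In every round it satisfies*
$$d(P^{(t)})>\frac{n-1}{1+\log_\lambda(S^{(t)}/s)}.$$

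*(c) If $\lambda$ and $s$ are integers and all initial stakes equal $s$, then every maximal path has $T=A^{n-1}(s)-sn+1$, and no path lasts longer. For the Nakamoto index, this is $T=2^{n-1}(s+1)-sn$.*

The gap is already large for small populations. Take the Nakamoto index and twenty players with large equal stakes. The symmetric path fails when the supply has grown by a factor of about $9.6$. A maximal path fails when it has grown by a factor of about $26{,}000$.

### 6.2 Coalitions of Bounded Size

Two players can repair the failure in Example 1. We now ask how much is guaranteed by stability against small groups. Fix an $s$-balanced start, and let $L_h$ be the least value of $S^{(T)}$ over all paths of $h$-strong equilibria.

**Theorem 6.** *For $1\le h\le n-1$,*
$$s\,(n-h)\,\lambda^h\ \le\ L_h\ \le\ 2sn\,(en/h)^{2\lambda h}.$$
*Thus $L_h/s$ is polynomial in $n$ for fixed $h$, is $2^{o(n)}$ for $h=o(n)$, and is $2^{\Omega(n)}$ for $h=\Omega(n)$.*

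*Proof idea.* In an $h$-strong equilibrium of index 1, each of the $h$ largest holders dominates everyone ranked after her. Conversely, under the $h$-cascade, player $i$ wins only at index at least $i/h$. By Lemma 2, she then holds at most $2\lambda h/i$ times the total stake of the worse types.

## 7 Conclusions

Abstention postpones the failure of performance-first rewards, and the length of the delay depends on the equilibrium that is played. Table 1 collects the results. In this model, a protocol can move from the worst order of lifetime to the best by collecting declarations sequentially, without changing its reward rule.

| Behavior | Lifetime | Nakamoto index | Result |
|---|---|---|---|
| No abstention | $\Theta(sn)$ | $\Theta(sn)$ | immediate |
| Cascade, or worst equilibrium path | $\Theta(s\,n^{1+a})$ | $\Theta(sn^2)$ | Thm 1, 2 |
| Sequential declarations, or best equilibrium path | $\Theta(s\lambda^n)$ | $\Theta(s2^n)$ | Thm 5 |
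| Arbitrary | $O(s\lambda^n)$ | $O(s2^n)$ | Thm 5 |

*Table 1: Lifetime of $\mu^*$ from an $s$-balanced start, under Assumption 1.*

Several questions remain open. The exponents in Theorem 6 differ by a factor of order $\log(en/h)$. We have shown that the cascade is the worst equilibrium path only up to a constant factor. Our lower bounds need comparable initial stakes, and some such condition is necessary, since a skewed start can fail in the first round. Randomized policies and forward-looking players are not covered.

## A Proofs

### A.1 Proof of Lemma 1

From any rank $i<c$, we can move forward by at most $h$ ranks to a strictly larger index. Repeat this until the rank is at least $c$. The final rank is less than $c+h$, so its index is at most $d_c$. Hence
$$d_c\ge d_i+\lceil(c-i)/h\rceil\qquad\text{for all }i\le c. \tag{4}$$
Taking $i=1$ gives $d_c\ge1+(c-1)/h\ge c/h$.

Next we show that, if a nonempty set $X$ omits exactly $\ell$ players, then
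$$d(X)\le\max_{i\le\ell+1}d_i. \tag{5}$$
Let $d(X)=k+1$, where we may assume $k\ge1$. Let $j$ be the rank of the $k$-th ranked member of $X$, so that $k\le j\le k+\ell$. The players of ranks $j-k+1,\dots,j$ hold no more than the first $k$ members of $X$. The players of rank greater than $j$ include all the other members of $X$. By (1), a set has index greater than $k$ exactly when its first $k$ members hold at most $\lambda-1$ times as much as the rest. So $d_{j-k+1}>k$, and $j-k+1\le\ell+1$. This proves (5).

Now let between 1 and $h$ players switch their actions at $P^{\ge c}$, producing a set $X$. This set omits at most $c-1+h$ players. By (4), (5) and the choice of $c$, we have $d(X)\le d_c$. So a player who leaves does not gain. If all the deviators join, then $X$ omits at most $c-2$ players. In that case $d(X)<d_c$ by (4) and (5), and they all strictly lose. Hence $P^{\ge c}$ is an $h$-strong equilibrium.

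For $h=n-1$ we have $d_c=\max_id_i$, and (5) gives the last claim. ∎

### A.2 Proof of Lemma 2

Write $Q_j=\sum_{l\ge j}p_l$. By (1), $\lambda Q_{d+1}<Q_1\le\lambda Q_d$.

(a) By (2), removing the largest participant leaves index at most $d$, so $Q_2>\lambda Q_{d+2}$. Subtracting this from $Q_1\le\lambda Q_d$ gives $p_1<\lambda(p_d+p_{d+1})$.

(b) Suppose that an abstainer with stake $z\le\lambda y$ joins. The stake outside the $d-1$ largest participants becomes $Q_d+\min\{z,p_{d-1}\}$. Since $\lambda p_{d-1}\ge\lambda y\ge z$, we have
$$\lambda\big(Q_d+\min\{z,p_{d-1}\}\big)\ge Q_1+z.$$
By (1), the index remains at least $d$, contradicting (2).

(c) By (b), all these players participate. They come after the first $d$ participants, so they hold at most $Q_{d+1}<Q_1/\lambda$. ∎

### A.3 Proof of Theorem 1

*Comparing the two orders.* We claim that $\sigma_j\le\sigma_i+m$ in every round, for all $i<j$. This holds initially. If $j$ wins, then $i$ abstains. The participants form a suffix of the ranking, so $\sigma_i\ge\sigma_j$ before the reward. As $m\ge1$, the claim is preserved.

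Fix $i\le n$. Let $X$ be the set of the $i-1$ first-ranked players, and let $Y=\{1,\dots,i-1\}$. Pair the members of $X\setminus Y$ with those of $Y\setminus X$. In each pair, the former has the worse type. Thus
$$R_i-S_i=\sigma(X)-\sigma(Y)\le(i-1)m. \tag{6}$$

*Bounding $R_2$.* Suppose that $R_i$ grows in some round, where $2\le i\le n$. Then players $1,\dots,i-1$ abstain, so $c\ge i$, and (3) gives $d_i\ge i$. By (1), $S_i\le\lambda S_{2i-1}$. In particular, $2i-1\le n$. By (6), the new value of $R_i$ is at most
$$\lambda S_{2i-1}+(i-1)m+1\le\lambda R_{2i-1}+nm.$$

Let $Z_k=\sup_tR^{(t)}_{2^k+1}$ and $K=\lfloor\log_2n\rfloor$. Every tail sum is initially at most $nm$. Since $2^{K+1}+1>n$, the sum $R_{2^K+1}$ never grows, and $Z_K\le nm$. For $k<K$, we have shown that $Z_k\le\lambda Z_{k+1}+nm$. Using $\lambda^K\le n^a$ and $\lambda/(\lambda-1)=1/\tau$, we get
$$\sup_tR_2^{(t)}=Z_0\le nm\,\frac{\lambda^{K+1}}{\lambda-1}\le\frac{m\,n^{1+a}}{\tau}=:Z.$$

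*Absorption.* If $t>(\lambda+1)Z$, then $\sigma_1>\lambda Z\ge\lambda R_2$. So player 1 has rank 1 and $d_1=1$. If $d_2\ge2$, she abstains and $R_2$ grows, which can happen at most $Z$ times. If $d_2=1$, everyone participates, the index is 1, and she wins. This leaves $d_1=d_2=1$, so the same happens in every later round. Hence the index is 1 for all $t\ge(\lambda+2)Z+1$. ∎

### A.4 Proof of Theorem 2

In every round $t\le T$, we have $\sigma_j\le2\sigma_i+1$ for all $i<j$. This holds at a balanced start. If $j$ wins a round before $T$, then $i$ abstains, and Lemma 2(a) and (b) give $\sigma_j<2\lambda y<2\sigma_i$ before the reward. Since stakes are at least 1, it follows that
$$\sigma_i^{(t)}\ge\big(\sigma_j^{(t)}+1\big)/4\qquad\text{for all }i\le j\text{ and }t\le T. \tag{7}$$

**Lemma 3.** *Let $t\le T$, and let $x,b>0$ satisfy $\sigma_i^{(t)}+1\ge x$ and $R_{i+1}^{(t)}+2x\le b$. Then, for every integer $k\ge0$,*
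$$n-i\ \le\ 8\lambda(2^k-1)\frac bx+\frac{b}{\lambda^ks}.$$

*Proof.* We use induction on $k$, for all $t,i,x,b$ at once. All stakes are at least $s$, so $n-i\le b/s$. This settles $k=0$. It also settles $k\ge1$ when $x\le2s+1$, because then $b/s\le3b/x$.

Let $k\ge1$ and $x>2s+1$. Then $\sigma_i^{(1)}+1<x$. So there is a round $t'<t$, won by $i$, at whose start $\sigma_i+1<x\le\sigma_i+2$. All stakes below refer to the start of round $t'$.

The participation set $P$ of that round is contained in $\{i,\dots,n\}$ and has index at least 2. Take $y$ as in Lemma 2, and let $j$ be the player of worst type who holds at least $y$. At least two participants hold that much, so $j>i$.

Put $x'=x/(2\lambda)$ and $b'=b/\lambda$. By Lemma 2(a),
$$\sigma_j+1\ge y+1>\frac{\sigma_i}{2\lambda}+1\ge\frac{\sigma_i+2}{2\lambda}\ge x'.$$
By Lemma 2(c), $R_{j+1}<\sigma(P)/\lambda\le(R_{i+1}+x)/\lambda$. Since $R_{i+1}\le R_{i+1}^{(t)}$, this gives
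$$R_{j+1}+2x'\le\frac{R_{i+1}+2x}{\lambda}\le b'.$$
The induction hypothesis therefore applies to $t',j,x',b'$. As $b'/x'=2b/x$, it yields
$$n-j\le8\lambda(2^k-2)\frac bx+\frac{b}{\lambda^ks}.$$

By (7), each of the players $i+1,\dots,j$ holds at least $x'/4$. Together they hold at most $b$. So $j-i\le4b/x'=8\lambda b/x$. Adding the two bounds proves the lemma. ∎

Fix $t\le T$, and write $D=d_1^{(t)}$ and $S=S^{(t)}$. A largest holder $i$ has more than $x:=\tau S/D$ tokens. Take $b=3S$. By (7), each of the players $1,\dots,i$ holds at least $x/4$, so $i\le4S/x\le8\lambda b/x$. Adding the bound of Lemma 3, and writing $C=48\lambda/\tau$, we obtain
$$n\le\frac C2\,2^kD+\frac{3S}{\lambda^ks}\qquad\text{for every }k\ge0.$$

If $n\ge CD$, choose $k\ge0$ with $n/(2CD)<2^k\le n/(CD)$. Since $\lambda^k=(2^k)^a$,
$$S\ge\frac{sn}{6}\,\lambda^k\ge\frac{sn}{6}\Big(\frac{n}{2CD}\Big)^a.$$
If $n<CD$, the last expression is less than $sn\le S$. So $\kappa=(2C)^{-a}/6$ works in both cases.

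In round $T$ everyone participates, so $d_1^{(T)}=1$. This gives the last claim. Corollary 1 follows from Lemma 1, Theorem 1 with $m=2s$, and $T>S^{(T)}-2sn$. ∎

### A.5 Proof of Theorem 3

On the symmetric path, $\sigma_1\ge\dots\ge\sigma_n$ in every round. Indeed, if this holds and the cutoff is $c$, the tie-breaking rule makes
$$w=\min\{i:\sigma_i=\sigma_c\}\le c$$
the winner. Stakes are integers, so her reward preserves the order. Thus $S_i=R_i$, and the round adds 1 to each of $S_1,\dots,S_w$.

Let $t_D$ be the first round with $d_1\le D$, and define
$$F(j)=\max_{k\ge0}A^k\big(s(n+D-2^kj)\big)\qquad(j\ge1).$$
The terms tend to $-\infty$, so the maximum exists. Also $A(F(2j))\le F(j)$. We must show that $S_i=F(i+D-1)$ in round $t_D$.

*Step 1: $S_i\le F(i+D-1)$ for all $i\le n$ and $t\le t_D$.* Initially, $S_i$ equals the term with $k=0$. Consider a round $t<t_D$ and a rank $i\le c$. By (3), $d_i\ge d_1+i-1\ge D+i$. By (1), $S_i\le\lambda S_{2i+D-1}$, and in particular $2i+D-1\le n$. By induction on $t$,
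$$S_i+1\le A(S_{2i+D-1})\le A\big(F(2(i+D-1))\big)\le F(i+D-1). \tag{8}$$
Only tail sums with $i\le c$ can grow, so the bound is preserved. In particular, $t_D$ is finite.

*Step 2: the inverse of $F$.* With $\eta=1/(\lambda-1)$, we have $A^k(x)=\lambda^k(x+\eta)-\eta$ for every integer $k$. For real $x$, define
$$r(x)=\max_{k\ge0}\,2^{-k}\Big(n+D-\frac{A^{-k}(x)}{s}\Big).$$
The terms tend to 0 and are eventually positive, so the maximum exists. The $k$-th term is affine in $x$, with slope $-1/(s(2\lambda)^k)$. Hence $r$ is convex, strictly decreasing and $(1/s)$-Lipschitz.

The $k$-th term equals $j$ exactly at $x=A^k(s(n+D-2^kj))$. So at $x=F(j)$ every term is at most $j$, and one term equals $j$. Thus
$$r(F(j))=j. \tag{9}$$
Separating the term with $k=0$ gives
$$r(x)=\max\Big\{\,n+D-\frac xs,\ \ \frac12\,r\big(A^{-1}(x)\big)\Big\}. \tag{10}$$

*Step 3: for all $i\ge1$ and $t\le t_D$,*
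$$r(S_{i+1})-r(S_i)\le1. \tag{11}$$
This is trivial for $i>n$, and it holds initially by the Lipschitz bound. Assume it in a round $t<t_D$ with cutoff $c$. Here $d_c\ge2$, so $c<n$. We first show that
$$r(S_{c+1})\le r(S_c+1)+1. \tag{12}$$

Suppose that the first branch of (10) attains the maximum at $x=S_{c+1}$. Since $S_{c+1}\ge s(n-c)$, we have $r(S_{c+1})\le c+D$. By (8) and (9), $r(S_c+1)\ge c+D-1$. So (12) holds.

Otherwise, let $j=c+d_c-1$. By (1), $S_c\le\lambda S_j$, that is, $A^{-1}(S_c+1)\le S_j$. By (3), $d_{c+1}\le d_c$, so (1) gives $S_{c+1}>\lambda S_{j+2}$. Both sides are integers, so $A^{-1}(S_{c+1})\ge S_{j+2}$. Using (11) at $j$ and $j+1$, and then (10), we get
$$r(S_{c+1})=\tfrac12r\big(A^{-1}(S_{c+1})\big)\le\tfrac12r(S_{j+2})\le\tfrac12r(S_j)+1\le\tfrac12r\big(A^{-1}(S_c+1)\big)+1\le r(S_c+1)+1.$$
This proves (12).

Since $r$ is convex, its drop across an interval does not increase when the interval is shifted to the right. Consider the interval $[S_{i+1},S_i]$ after the reward.

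- For $i>w$, it is unchanged.
- For $i<w$, it has been shifted to the right by 1.
- For $i=w$, it has length $\sigma_c+1$ and left endpoint $S_{w+1}\ge S_{c+1}$. So it is a right shift of the interval in (12).

Thus (11) is preserved.

*Step 4: round $t_D$.* Now $d_1\le D$. By (1) and integrality, $A^{-1}(S_1)\ge S_{D+1}$. Using $S_1\ge sn$, (10) and (11), we get
$$r(S_1)\le\max\big\{D,\ \tfrac12r(S_{D+1})\big\}\le\max\big\{D,\ \tfrac12(r(S_1)+D)\big\}.$$
Hence $r(S_1)\le D$. By (11), $r(S_i)\le i+D-1$ for all $i$. By (9), this means $S_i\ge F(i+D-1)$. Step 1 gives equality. ∎

### A.6 Proof of Theorem 4

We first record a bound that holds on every path.

**Lemma 4.** *Player $n$ does not win before round $T$. For all $i\le n$ and $t\le T$,*
$$R_i^{(t)}-\lambda R_{i+1}^{(t)}\le\max\big\{1,\ R_i^{(1)}-\lambda R_{i+1}^{(1)}\big\}.$$
*If $\lambda\ge2$ and the initial stakes are equal, then $R_i^{(t)}\le A(R_{i+1}^{(t)})$ for all $i<n$ and $t\le T$.*

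*Proof.* The left-hand side grows only when $i$ wins, and then it grows by 1. If she wins at index at least 2, then $\sigma_i\le\tau\sigma(P)\le\tau R_i$. Equivalently, $R_i\le\lambda R_{i+1}$ before the reward. This proves the inequality. It also rules out $i=n$, since $R_{n+1}=0$. For equal stakes, $\lambda\ge2$ and $i<n$, the initial difference is at most 0. ∎

Consider a round of the symmetric path that player 1 does not win. Its cutoff is at least 2. By (3), its participation set is the cascade of the game on players $2,\dots,n$, and its winner is the winner in that game. So $(\sigma_2,\dots,\sigma_n)$ follows the symmetric path for $n-1$ players, pausing whenever player 1 wins.

Once $d_2=1$, the cutoff is 1 and these stakes never change again. Theorem 3, for $n-1$ players and $D=1$, shows that from then on $S_i=G(i-1)$ for $2\le i\le n$.

The lifetime is finite by Theorem 1. By (3), $d_1=d_2=1$ in round $T$, so the formula for $S_i$ applies in that round. Since $d_1=1$, we have $S_1\ge A(S_2)$, and Lemma 4 gives equality. Thus $S^{(T)}=A(G(1))$, which yields the formula for $T$. For $\lambda=2$, substitute $A^k(x)=2^k(x+1)-1$.

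It remains to estimate the individual stakes. With $n'=n+\eta/s$,
$$G(j)=\max_{k\ge0}\,s\lambda^k(n'-2^kj)-\eta.$$
The difference between terms $k+1$ and $k$ has the sign of $(\lambda-1)n'-(2\lambda-1)2^kj$. So, for $1\le j\le n$, every maximizing $k$ satisfies $2^k=\Theta(n/j)$. The slope of that term in $j$ has absolute value
$$s(2\lambda)^k=\Theta\big(s(n/j)^{1+a}\big).$$

As $G(n)=0$, we have $\sigma_i=G(i-1)-G(i)$ for $2\le i\le n$. By convexity of $G$, this lies between the absolute slopes at $i$ and at $i-1$, which proves the estimate for $i\ge2$. Finally, $G(1)=\sum_{i\ge2}\sigma_i=\Theta(s\,n^{1+a})$, and $\sigma_1=(\lambda-1)G(1)+1$. ∎

### A.7 Proof of Proposition 1

We show by backward induction that, in each subgame, the equilibrium outcome has the largest index among the outcomes of that subgame. This is trivial at a leaf. At any other node, each action leads to the largest index of its own subgame. If the two indices differ, Assumption 1 makes the mover strictly prefer the larger one.

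The outcome is nonempty. If all the others have abstained, the last player strictly gains by participating, since she wins and the index remains 1. ∎

### A.8 Proof of Theorem 5

(a) Initially, $R_i-\lambda R_{i+1}\le\sigma_i\le2s$. By Lemma 4, $R_i\le\lambda R_{i+1}+2s$ for all $t\le T$. Iterating from $R_{n+1}=0$ gives $S^{(t)}\le2s\lambda^n/(\lambda-1)$. In particular, $T$ is finite.

(b) Consider a round of a maximal path, with index $d$. Then $d_i\le d$ for all $i\le n$, so $S_i>\lambda S_{i+d}$ by (1). With $q=\lfloor(n-1)/d\rfloor$, this gives
$$S\ge\lambda^qS_{1+qd}\ge\lambda^qs.$$
Hence $(n-1)/d<q+1\le1+\log_\lambda(S/s)$. For $d=1$, we get $S^{(T)}\ge s\lambda^{n-1}$.

(c) On every path, Lemma 4 gives $R_n^{(T)}=s$ and $S^{(T)}\le A^{n-1}(s)$. In round $T$ of a maximal path, $S_i>\lambda S_{i+1}$ for all $i\le n$. By integrality, $S_i\ge A(S_{i+1})$. Since $S_n\ge s$, we obtain $S^{(T)}\ge A^{n-1}(s)$. ∎

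### A.9 Proof of Theorem 6

*Lower bound.* In round $T$, everyone participates and $d_1=1$. If $d_{j+1}>1$ for some $1\le j\le h$, then the first $j$ ranks all strictly gain by leaving together. So $d_1=\dots=d_{h+1}=1$, and (1) gives
$$S^{(T)}\ge\lambda^hS_{h+1}\ge\lambda^h(n-h)s.$$

*Upper bound.* Play the $h$-cascade in every round. By Lemma 1, this is a path of $h$-strong equilibria. Consider a round $t<T$ with winner $w$, cutoff $c$ and index $d\ge2$. Players $1,\dots,w-1$ abstain, so $w\le c$, and Lemma 1 gives $d\ge w/h$.

Let $p_1\ge p_2\ge\cdots$ be the participating stakes. Then $p_d$ and $p_{d+1}$ are the two smallest of the $d$ numbers $p_2,\dots,p_{d+1}$. These $d$ numbers sum to at most $\sigma(P)-\sigma_w\le R_{w+1}$. By Lemma 2(a),
$$\sigma_w\le p_1<\frac{2\lambda}{d}R_{w+1}\le\varepsilon_wR_{w+1},\qquad\text{where }\varepsilon_i=2\lambda\min\{1,h/i\}.$$

A player who has never won holds at most $2s$, and tail sums never decrease. So in round $T$, every player satisfies $\sigma_i\le\varepsilon_iR_{i+1}+2s$. Equivalently, $R_i\le(1+\varepsilon_i)R_{i+1}+2s$. Iterating from $R_{n+1}=0$ gives
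$$S^{(T)}\le2sn\prod_{i=1}^n(1+\varepsilon_i)\le2sn\exp\Big(2\lambda h\big(1+\ln(n/h)\big)\Big)=2sn\,(en/h)^{2\lambda h}.$$

The final statement of the theorem follows from the two bounds, because $h\ln(en/h)=o(n)$ whenever $h=o(n)$. ∎
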